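# The Statistical Limit of the Oracle Computational Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

The oracle model of Wang, Gu and Liu (2015) charges a statistical query algorithm for the capacity of its query space. The model therefore has a sample complexity of its own, which stays nontrivial when the number of queries is unlimited. We determine this sample complexity, up to absolute constants, for every problem of testing a simple null against finitely many alternatives: it is the reciprocal of a data processing constant. Three comparisons follow. First, the model can need quadratically more observations than the best test, and this is the worst case when one observation carries bounded information. Second, replacing log-cardinality by the exact expected supremum of the empirical process saves at most a factor of the log-likelihood ratio plus a logarithm. An explicit problem attains this saving, and on it a union bound fails even with optimal Chernoff exponents. Third, every test that resists adversarial corruption can be turned into an oracle algorithm. The sample size changes only by a constant factor when the information per observation is of the order of the squared corruption level. Oracle lower bounds thus give unconditional lower bounds for robust testing.

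## 1 Introduction

A lower bound in a restricted model of computation can reflect the limit on computation, or it can reflect the restricted access to data. Separating the two leads to the question of this paper: what can be tested in the oracle model when computation is free?

We test a null distribution $P_0$ against alternatives $\{P_S:S\in\mathcal C\}$. Wang, Gu and Liu (2015) observed that the usual statistical query oracle can beat information-theoretic lower bounds on such problems. They corrected it by letting the tolerance grow with the capacity of the query space. In their three examples, algorithms with exponentially many queries then reach the information-theoretic limit up to logarithmic factors. Their work leaves three points open.

- It is not known how far the corrected model can fall short of the data on other problems.
- Their definition admits several capacity measures, including log-cardinality, VC dimension and entropy integrals. It is not known how much this choice matters.
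- The model is justified by a list of algorithms that fit into it. We would like a statistical property of a test which guarantees that the model can match it.

We answer all three through one quantity. For a prior $\rho$ on $\mathcal C$, let $P_\rho=\sum_S\rho(S)P_S$. We prove that the sample complexity $n_{\rm or}$ of the oracle model satisfies

$$n_{\rm or}\asymp \frac1{\kappa^*},\qquad \kappa^*=\inf_\pi\sup_\rho\frac{h^2(P_\rho,P_0)}{1+D(\rho\|\pi)},\tag{1.1}$$

where $h$ is the Hellinger distance and $D$ is relative entropy. Thus $\kappa^*$ measures how far one nat of advice about $S$ can move the law of a single observation away from the null.

Let $K=\max_SD(P_S\|P_0)$, and let $B$ bound the log-likelihood ratios. We then compare the oracle model with three classes of tests.

| If $n$ observations suffice for | then $n_{\rm or}$ is at most a constant times |
|---|---|
| an arbitrary test | $n(1+nK)$ |
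| a uniform deviation bound over any function class | $n(B+\log 2n)$ |
| a test robust to a fraction $\epsilon$ of corruptions | $(1+nK)/\epsilon^2$ |

Each bound is attained up to a constant by an explicit problem. We also extend the robust comparison to composite null hypotheses, with an algorithm that is itself robust.

The second row is the most delicate. For Gaussian and Bernoulli processes, a union bound over a well-chosen auxiliary class explains the size of the supremum. For empirical processes, we show that the corresponding statement about testing holds with a factor $B+\log 2n$ in the sample size, and that the factor $B$ cannot be removed.

### 1.1 Related Works

Statistical queries are due to Kearns (1998), and the variance-sensitive oracle to Feldman et al. (2013). The closest general theory is that of Feldman (2017), who characterizes the *number of queries* at a fixed tolerance by a fractional covering number. We use his minimax and multiplicative weights ideas. Our problem differs because the tolerance depends on the cover, and because we compare with tests that see the data. Feldman and Ghazi (2017) simulate queries on several observations by ordinary queries, and Brennan et al. (2021) compare statistical dimension with low-degree tests. That statistical queries can lose polynomial factors against quadratic statistics is known in examples; see Dudeja and Hsu (2021).

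Diakonikolas, Kane and Stewart (2017) showed that robustness raises the sample complexity of Gaussian mean testing from $\sqrt d$ to $d$. Canonne et al. (2023) found the full dependence on the corruption level. Blanc et al. (2022) and Blanc and Valiant (2024) compare different adversaries, in the former case also for statistical query algorithms. Such algorithms are well known to be robust. We prove a converse for arbitrary finite testing problems, using the sequential coupling of Marton (1986).

Our comparison of capacity measures uses the decomposition theorem for empirical processes (Bednorz and Martynek, 2022; Talagrand, 2021), which rests on Bednorz and Latała (2014). That theorem leaves a positive part which chaining does not control. Park and Pham (2024) cover the *samples* on which a positive process is large by a small family of half-spaces. An oracle algorithm needs to cover *distributions* instead, and Theorem 5.3 shows that this can cost much more.

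## 2 Background

The class $\mathcal C$ is finite, and $P_S\ll P_0$ and $P_S\ne P_0$ for all $S$. We write $Pf=\int f\,dP$ and $h^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Then $\mathrm{TV}\le h$, $h^2\le 2$ and $h^2\le D$. The letters $c,C$ denote absolute constants. Two problems serve as examples.

**Signed Mean Detection:** The null is uniform on $\{\pm1\}^d$. For $S\in\{\pm1\}^d$, the alternative $P_S$ has independent coordinates with means $\beta S_j$, where $0<\beta^2d\le1$. Here $K\le\beta^2d$.

**Hidden Matrix Detection:** For $M\in\mathbb F_2^{r\times r}$, let $P_M$ be the law of
$$(u,\ v,\ Mu,\ M^\top v),$$
where $u,v$ are independent uniform nonzero vectors. The null $P_0$ is the average of all the $P_M$. It is uniform on the tuples $(u,v,y,z)$ with $u,v\neq0$ and $v^\top y=z^\top u$. On the support of $P_M$, the log-likelihood ratio equals $K=(2r-1)\log2$.

**Risk Measure:** The risk of a test is its type-I error plus its largest type-II error. Let $n_{\rm stat}$ be the least number of observations with which some test has risk at most $1/4$.

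A test on $n$ observations is *$\epsilon$-robust*, for $\epsilon\in(0,1)$, if each error probability stays at most $1/4$ when an adversary sees the sample and replaces at most $\epsilon n$ observations.

## 3 Oracle Computational Model

Fix the tail probability $\xi=1/100$.

**Definition 3.1** (Oracle Model). An algorithm chooses, possibly at random, a finite query space $\mathcal Q$ of functions into $[-1,1]$. It also chooses charges $u_q$ with $\sum_{q\in\mathcal Q}e^{-u_q}\le\xi$. Under the distribution $P$, a valid oracle with sample size $n$ returns responses $(Z_q)_{q\in\mathcal Q}$ such that, with probability at least $1-2\xi$,

$$|Z_q-Pq|\le\tau_q(P):=\max\Big\{\frac{u_q}n,\sqrt{\frac{u_q\mathrm{Var}_P(q)}n}\Big\}\quad\text{for all }q\in\mathcal Q.\tag{3.1}$$

The oracle may depend on the realized query space, and the algorithm may read all the responses. Let $n_{\rm or}$ be the least $n$ for which some algorithm has risk at most $1/4$ against all valid oracles.

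The *uniform* charges $u_q=\log|\mathcal Q|+\log(1/\xi)$ give the model of Wang, Gu and Liu (2015), up to a constant factor in $n$. Unequal charges let one algorithm treat alternatives of different complexity. They are not needed for *symmetric* problems, in which a finite group acts on the sample space, preserves $P_0$, and permutes the alternatives transitively. Their three problems and our two examples are symmetric.

By Bernstein's inequality, the sample means of $4n$ observations form a valid oracle. Hence $n_{\rm stat}\le4n_{\rm or}$.

## 4 Sample Complexity of the Oracle Model

### 4.1 General Theory

**Definition 4.1.** For a prior $\pi$ on $\mathcal C$, let
$$\kappa(\pi)=\sup_{\rho\ll\pi}\frac{h^2(P_\rho,P_0)}{1+D(\rho\|\pi)},\qquad \kappa^*=\inf_\pi\kappa(\pi).$$

This is a Hellinger version of the data processing constant of Ahlswede and Gács (1976), for the channel from $S$ to one observation.

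**Theorem 4.2.** For every testing problem,
$$\frac1{32\kappa^*}\le n_{\rm or}\le\frac{162}{\kappa^*}.$$
If $n<1/(32\kappa^*)$, every algorithm has risk at least one against some valid oracle. For symmetric problems, the same bounds hold with uniform charges and with $\kappa^*$ replaced by $\kappa$ at the uniform prior.

*Proof.* See §7.2. ∎

The idea is as follows. A query that distinguishes a set of prior mass $e^{-u}$ must be paid for with a charge of about $u$. It therefore needs a squared Hellinger separation of about $u/n$. The constant $\kappa(\pi)$ is the best available ratio of separation to charge.

### 4.2 Comparison with the Information-theoretical Limit

**Theorem 4.3.** For every testing problem,
$$n_{\rm stat}/4\le n_{\rm or}\le C\,n_{\rm stat}(1+Kn_{\rm stat}).$$
For signed mean detection, $n_{\rm stat}\le C/(\beta^2\sqrt d)$ and $n_{\rm or}\ge1/(32\beta^2)$. The upper bound is thus attained, up to a constant, for all $\beta$ and $d$ with $\beta^2d\le1$.

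*Proof.* See §7.3. ∎

For $\beta^2d=1$, the data need $O(\sqrt d)$ observations and the oracle needs $\Omega(d)$. Additional queries do not close this gap.

## 5 Implication for the Choice of Capacity

A capacity measure serves to bound the uniform deviation of sample means. To treat all such measures together, we use the expected deviation itself.

**Definition 5.1.** For a finite class $\mathcal F$ of bounded functions with $P_0f=0$, let
$$w_n(\mathcal F)=\mathbb E\max_{f\in\mathcal F}\Big|\frac1n\sum_{i=1}^nf(X_i)\Big|+\frac1n\max_{f\in\mathcal F}\|f\|_\infty,\qquad X_i\overset{\rm iid}\sim P_0.$$
The class *separates* $S$ if $\max_{f\in\mathcal F}|P_Sf|>C_0w_n(\mathcal F)$, where $C_0$ is a sufficiently large absolute constant. Let $n_{\rm unif}$ be the least $n$ for which some random class separates each $S$ with probability at least $3/4$.

The second term in $w_n$ corresponds to the first term in (3.1). Query-dependent tolerances are covered by taking $f=(q-P_0q)/\tau_q$.

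Let $B_n$ be the least $B\ge0$ such that $P_S\{\log(dP_S/dP_0)>B\}\le1/n$ for all $S$.

**Theorem 5.2.** With $n=n_{\rm unif}$,
$$c\,n\le n_{\rm or}\le C\,n\,(B_n+\log 2n).$$

*Proof.* Chaining handles one part of the class. For the remaining part, we plant points from the alternative one at a time and embed them in a null sample. See §7.4. ∎

So, once the constant margin $C_0$ is required, no capacity measure improves on log-cardinality by more than the factor $B_n+\log 2n$. The next theorem shows that the factor $B_n$ is necessary.

**Theorem 5.3.** For hidden matrix detection with $r$ large enough, the following hold.

(i) We have $n_{\rm unif}\le C$, and there is a $1/4$-robust test on at most $C$ observations.

(ii) For the uniform prior $\pi$ and every $\rho$,
$$D(P_\rho\|P_0)\le\frac2r\,D(\rho\|\pi).\tag{5.1}$$
In particular, $n_{\rm or}\ge r/64\ge cB_n$ for every $n$.

(iii) Suppose that the null tolerance interval for $q$ is replaced by the exact Chernoff interval $\{Qq:nD(Q\|P_0)\le u_q\}$. Every algorithm still has risk at least one when $n\le r/2$.

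*Proof.* See §7.5. ∎

By the variational formula for relative entropy, (5.1) gives
$$\mathbb E_\pi\exp(nP_Mf)\le(P_0e^f)^n\quad\text{for all }f\text{ and all }n\le r/2.$$
Tested against any single function, the random measure $P_M$ therefore fluctuates no more than a null sample of size $r/2$, as measured by exponential moments. Yet one supremum over functions is far larger for $P_M$ than for a null sample of constant size. The reason is that any two points from $P_M$ satisfy bilinear relations that do not involve $M$.

## 6 Implication for Robust Testing

**Theorem 6.1.** If there is an $\epsilon$-robust test on $n$ observations, then
$$1+nK\ge\frac{\epsilon^2}{16\kappa^*},\qquad\text{and hence}\qquad n_{\rm or}\le C\,\frac{1+nK}{\epsilon^2}.$$

*Proof.* See §7.6. ∎

The theorem turns any lower bound on $n_{\rm or}$ into a lower bound for all robust tests. For signed mean detection with $\beta\le\epsilon/8$, it gives $n\ge c\epsilon^2/(\beta^4d)$. This has the form of the corruption term found by Canonne et al. (2023) for Gaussians. Theorem 5.3 shows that the dependence on $K$ is sharp.

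The next theorem allows both hypotheses to be composite, and it preserves robustness.

**Theorem 6.2.** Let $\mathcal P_0$ and $\mathcal P_1$ be finite classes. Suppose that $D(P\|Q_0)\le K$ for some distribution $Q_0$ and every $P$ in either class. Put $\Lambda=\max\{1,K/\epsilon^2\}$.

If an $\epsilon$-robust test distinguishes the classes with $n$ observations, then an oracle algorithm with uniform charges has risk at most $1/4$ at a sample size
$$N\le C\Lambda^2(n+\epsilon^{-2}).$$
The algorithm tolerates an additional error of $\epsilon/24$ in every response. Run on the sample means of $4N$ observations, it is therefore $(\epsilon/48)$-robust.

*Proof.* See §7.7. ∎

When $K=O(\epsilon^2)$, testing requires $n\ge c/\epsilon^2$, so $N=O(n)$. In this regime, restricting robust tests to the oracle model costs only constant factors in $n$ and $\epsilon$. The tests that produce the quadratic gap in Theorem 4.3 cannot be robust.

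We do not know whether the term $\log 2n$ in Theorem 5.2 is necessary, or whether $\Lambda^2$ can be replaced by $\Lambda$ for composite nulls.

## 7 Proof of Theoretical Results

### 7.1 Two Lemmas

**Lemma 7.1.** Let $\kappa=\kappa(\pi)$. For every bounded $f$ and every $u\ge1$,
$$\pi\Big\{S:\ P_Sf-P_0f>2\sqrt{2\kappa u\,\mathrm{Var}_{P_0}(f)}+4\kappa u\|f\|_\infty\Big\}\le e^{-u}.$$

*Proof.* Suppose not, and let $\rho$ be $\pi$ conditioned on this set. Then $D(\rho\|\pi)\le u$, so $h^2:=h^2(P_\rho,P_0)\le2\kappa u$.

With $p=dP_\rho/dP_0$, write $p-1=2(\sqrt p-1)+(\sqrt p-1)^2$. Integrate this against $f-P_0f$ and apply the Cauchy–Schwarz inequality to obtain
$$P_\rho f-P_0f\le2h\sqrt{\mathrm{Var}_{P_0}(f)}+2h^2\|f\|_\infty.$$
This contradicts the choice of $\rho$. ∎

**Lemma 7.2.** Let $\{G_q\}$ be a uniformly bounded family of functions on a finite set $\mathcal B$, and let $u_0$ be a positive integer. For an integer $u\ge u_0$, say that $(q,u)$ *covers* $S$ if $G_q(S)\ge u$. Suppose that for every prior $\pi$ on $\mathcal B$ there are $q$ and $\rho$ with
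$$\mathbb E_\rho G_q>2D(\rho\|\pi)+u_0+4.\tag{7.1}$$
Then there is a random finite list of pairs $(q,u)$ such that $\mathbb E\sum e^{-u}\le e^{-u_0/2}$, and each $S$ is left uncovered with probability at most $\exp(-e^{u_0/2})$.

*Proof.* We first show that (7.1) implies
$$\pi\{G_q\ge u\}\ge e^{u_0-u}\quad\text{for some integer }u\ge u_0.\tag{7.2}$$
Otherwise,
$$\mathbb E_\pi e^{G_q/2}\le e^{u_0/2}+\sum_{u\ge u_0}e^{(u+1)/2}e^{u_0-u}<e^{u_0/2+2}.$$
The inequality $\mathbb E_\rho G_q/2\le D(\rho\|\pi)+\log\mathbb E_\pi e^{G_q/2}$ then contradicts (7.1).

Now consider the game with payoff $e^u\mathbb 1\{G_q(S)\ge u\}$. It has finitely many distinct payoff vectors. By (7.2) and the minimax theorem, some finitely supported distribution $\mu$ on pairs has expected payoff at least $e^{u_0}$ against every $S$.

Include each pair independently with probability $\min\{1,e^{u-u_0/2}\mu(q,u)\}$. The bound on $\mathbb E\sum e^{-u}$ is immediate. For each $S$, the numbers $e^{u-u_0/2}\mu(q,u)$ sum to at least $e^{u_0/2}$ over the pairs covering $S$. This gives the second bound. ∎

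### 7.2 Proof of Theorem 4.2

**Lower bound.** Suppose $n\le1/(32\kappa(\pi))$. For $f=\pm q$ and $u=u_q$, the threshold in Lemma 7.1 is at most $\tau_q(P_0)$. Hence
$$\pi\{S:\ |P_Sq-P_0q|>\tau_q(P_0)\text{ for some }q\}\le2\sum_qe^{-u_q}\le2\xi.$$

We adapt the oracle of Wang, Gu and Liu (2015). Under $P_S$ it returns $(P_Sq)_q$. Under $P_0$ it draws $S\sim\pi$ and returns the same vector. Both choices are valid. The responses have the same law under the null and under the $\pi$-average of the alternatives, so the risk is at least one.

**Upper bound.** Let $n>160/\kappa^*$, and define
$$G_q(S)=\frac n3\Big[P_Sq-P_0q-\frac14\big(P_Sq^2+P_0q^2\big)\Big].$$
Given $\pi$, choose $\rho$ with $h^2:=h^2(P_\rho,P_0)\ge\frac12\kappa^*(1+D(\rho\|\pi))$. With $p=dP_\rho/dP_0$, take the query
$$q=\frac{\sqrt p-1}{\sqrt p+1},$$
as in Baraud and Birgé (2018). Then $P_\rho q-P_0q=h^2$ and $P_\rho q^2+P_0q^2\le h^2$. Therefore
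$$\mathbb E_\rho G_q\ge nh^2/4>20(1+D(\rho\|\pi)),$$
which gives (7.1) with $u_0=16$.

Use the list from Lemma 7.2 as the query space, with $u$ as the charge of $q$. If a query repeats, keep its smallest charge. If $\sum e^{-u}>\xi$, make no queries and accept the null. This happens with probability at most $100e^{-8}<0.04$. Otherwise reject when $Z_q>P_0q+\tau_q(P_0)$ for some $q$.

Since $\tau_q(P)\le Pq^2/4+u/n$, a pair that covers $S$ satisfies
$$P_Sq-P_0q>\tau_q(P_S)+\tau_q(P_0).$$
The risk is thus at most $4\xi+0.04+\exp(-e^8)<1/4$. Because $\kappa^*\le2$, we obtain $n_{\rm or}\le162/\kappa^*$.

**Symmetric problems.** Let $\pi$ be uniform and $n>160/\kappa(\pi)$. The same calculation gives one pair $(q,u)$ satisfying (7.2). Take $\lfloor\xi e^u\rfloor$ independent uniform translates of $q$ under the group. Their uniform charge is at most $u$.

Each translate covers a given $S$ with probability at least $e^{16-u}$. So $S$ is missed with probability at most $\exp(-\xi e^{16}/2)$, and the same test applies. ∎

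### 7.3 Proof of Theorem 4.3

Let $n=n_{\rm stat}$ and fix $\pi$. Draw $S\sim\pi$ and $X\sim P_S^n$. Let $\rho_i$ be the posterior of $S$ given $X_{<i}$. The conditional law of $X_i$ is $P_{\rho_i}$, and
$$\mathbb E\,D(\rho_i\|\pi)=I(S;X_{<i})\le nK.\tag{7.3}$$
With $h_i=h(P_{\rho_i},P_0)$, it follows that
$$\mathbb E\sum_ih_i^2\le a:=n\kappa(\pi)(1+nK).$$

We use a stopping form of the Hellinger chain rule; compare Jayram (2009). Let $\widetilde X$ follow $X$ as long as $\sum_{j\le i}h_j^2\le1/4$. From the first index where this fails, let it use independent null observations. This index is predictable. By Markov's inequality, the laws of $X$ and $\widetilde X$ differ by at most $4a$ in total variation.

Suppose that the conditional squared Hellinger distances of a process from $P_0$ sum to at most $b\le2$ along every path. Then its affinity with the null product is at least $1-b/2$. This follows by induction from
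$$(1-h_1^2/2)\big(1-(b-h_1^2)/2\big)\ge1-b/2.$$
The law of $\widetilde X$ is therefore within $1/2$ of $P_0^n$ in total variation.

A test with risk $1/4$ requires $4a+1/2\ge3/4$. Thus $1/\kappa(\pi)\le16n(1+nK)$ for every $\pi$, and Theorem 4.2 gives the upper bound.

For signed mean detection, take $\pi$ uniform. The strong data processing inequality for products of binary symmetric channels (Ahlswede and Gács, 1976) states that $D(P_\rho\|P_0)\le\beta^2D(\rho\|\pi)$. Hence $\kappa^*\le\beta^2$.

On the other hand, $\sum_{i<j}\langle X_i,X_j\rangle$ has mean zero under the null and mean $\binom n2\beta^2d$ under each alternative. Its variance is $O(n^2d+n^3\beta^2d)$ in both cases. Chebyshev's inequality gives $n_{\rm stat}\le C/(\beta^2\sqrt d)$. ∎

### 7.4 Proof of Theorem 5.2

Recall that
$$\gamma_\alpha(T,d)=\inf\sup_{t\in T}\sum_{j\ge0}2^{j/\alpha}\,\mathrm{diam}\,A_j(t).$$
The infimum is over nested partitions with one cell at level $0$ and at most $2^{2^j}$ cells at level $j$, and $A_j(t)$ is the cell containing $t$. We use two published results.

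**Decomposition** (Bednorz and Martynek, 2022; Talagrand, 2021, §6.8). Let $\mathcal F$ be a finite class of centered functions in $L^2(P_0)$, and let $E=\mathbb E\max_{f\in\mathcal F}|\sum_{i\le n}f(X_i)|$. Then $\mathcal F\subset\mathcal F_1+\mathcal F_2$, where $0\in\mathcal F_1$ and
$$\sqrt n\,\gamma_2(\mathcal F_1,L^2)\le CE,\qquad\gamma_1(\mathcal F_1,L^\infty)\le CE,\qquad\mathbb E\sup_{f\in\mathcal F_2}\sum_{i\le n}|f(X_i)|\le CE.$$

**Chaining** (Talagrand, 2021, §4.5). Suppose that $\Pr\{|V_s-V_t|>\sqrt u\,d_2(s,t)+u\,d_1(s,t)\}\le2e^{-u}$ for all $s,t\in T$ and $u\ge1$. Then
$$\mathbb E\sup_{s,t}|V_s-V_t|\le C\big(\gamma_2(T,d_2)+\gamma_1(T,d_1)\big).$$

The next lemma controls the class $\mathcal F_2$. Its Poisson embedding is in the spirit of the soft local times of Popov and Teixeira (2015).

**Lemma 7.3.** Suppose that $\kappa=\kappa(\pi)$ satisfies
$$1/\kappa\ge24n(B_n+\log32n).\tag{7.4}$$
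Let $0\le g_S\le b$, and put $W=\mathbb E\max_S\sum_{i\le n}g_S(X_i)$, where $X\sim P_0^n$. Then
$$\pi\{S:\ nP_Sg_S>2b+288W\}<1/2.$$

*Proof.* Set $g_S$ to zero wherever $dP_S/dP_0>e^{B_n}$. This lowers $nP_Sg_S$ by at most $b$ and does not increase $W$.

For $k\le n$, let $a_{S,k}$ be the largest $a\ge0$ with $P_S\{g_S\ge a\}\ge k/n$. Integrating the quantile function gives
$$nP_Sg_S\le b+\sum_ka_{S,k}.\tag{7.5}$$
Let $\nu_{S,k}=\frac12P_S(\,\cdot\mid g_S\ge a_{S,k})$ if $a_{S,k}>0$, and let $\nu_{S,k}=0$ otherwise.

*Step 1: planting.* Draw $S\sim\pi$. We generate $Y_1,\dots,Y_n$, each of which is a sample point or the empty symbol $\perp$. Define recursively
$$\bar\nu_k=\mathbb E[\nu_{S,k}\mid Y_{<k}],\qquad\mu_k=\min\Big\{\bar\nu_k,\ 4nP_0-\sum_{j<k}\mu_j\Big\},$$
where the minimum is taken between densities with respect to $P_0$.

Propose a point from the subprobability measure $\nu_{S,k}$, and keep it as $Y_k$ with probability $d\mu_k/d\bar\nu_k$. In all other cases set $Y_k=\perp$. Given $Y_{<k}$ alone, the law of $Y_k$ on the sample space is $\mu_k$.

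A proposal can be discarded only on the saturated set $E_k$, where the densities of $\sum_{j\le k}\mu_j$ and $4nP_0$ agree. This set is determined by $Y_{<k}$. Each $\mu_j$ has mass at most $1/2$, so $P_0(E_k)\le k/(8n)$.

*Step 2: the saturated set is small under $P_S$.* Fix a history, and apply Lemma 7.1 to $\mathbb 1_{E_k}$ with $u=k/(24n\kappa)$. Outside a set of prior mass $e^{-u}$,
$$P_S(E_k)\le2P_0(E_k)+6\kappa u\le k/(2n).\tag{7.6}$$

Given $S$ and the past, each $Y_j$ has density at most $2ne^{B_n}$ with respect to $(P_0+\delta_\perp)/2$. By (7.4), the probability under the actual joint law that (7.6) fails is therefore at most
$$(2ne^{B_n})^ke^{-u}\le16^{-k}.$$

Let $\mathcal G$ be the set of $S$ whose conditional failure probability is at most $1/2$ for every $k$. Markov's inequality gives $\pi(\mathcal G^c)\le2/15$.

When (7.6) holds and $a_{S,k}>0$, we have $\nu_{S,k}(E_k^c)\ge1/4$. Put $g_S(\perp)=0$. Then for $S\in\mathcal G$,
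$$\mathbb E\Big[\sum_kg_S(Y_k)\,\Big|\,S\Big]\ge\frac18\sum_ka_{S,k}.\tag{7.7}$$

*Step 3: embedding in a null sample.* The sequence $Y$ can also be generated without $S$. Let $m_k\le1/2$ be the mass of $\mu_k$. Given the past, draw a Poisson process $\Pi_k$ with intensity $2\mu_k$. If it is nonempty, then with probability $m_k/(1-e^{-2m_k})\le1$ let $Y_k$ be a uniformly chosen point of it. Otherwise let $Y_k=\perp$.

Finally, draw $\Pi_{n+1}$ with intensity $8nP_0-2\sum_k\mu_k$. The intensities are predictable and have a deterministic sum. Successive conditioning in the Laplace functional shows that the superposition $\Pi$ is Poisson with intensity $8nP_0$.

The process $\Pi$ contains all the points $Y_k$, with multiplicity. Splitting it into groups of at most $n$ points gives
$$\mathbb E\max_S\sum_kg_S(Y_k)\le W\,\mathbb E\lceil|\Pi|/n\rceil\le9W.$$

Together with (7.7), this yields $\mathbb E[\mathbb 1_{\mathcal G}\sum_ka_{S,k}]\le72W$. Hence $\sum_ka_{S,k}>288W$ with probability at most $2/15+1/4<1/2$. The lemma follows from (7.5) and the initial truncation. ∎

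**Upper bound.** Let $n=n_{\rm unif}$, and suppose that some $\pi$ satisfies (7.4). By averaging, a fixed class $\mathcal F$ separates a set of prior mass at least $3/4$. Put $w=w_n(\mathcal F)$.

Let $f_S\in\mathcal F$ maximize $|P_Sf|$, and decompose it as $f_S'+f_S''$ with $f_S'\in\mathcal F_1$ and $f_S''\in\mathcal F_2$. Apply chaining to the process $f\mapsto P_Sf-P_0f$, whose increments are controlled by Lemma 7.1. Since $\kappa\le1/n$,
$$\mathbb E_\pi|P_Sf_S'-P_0f_S'|\le C\big(\sqrt\kappa\,\gamma_2(\mathcal F_1,L^2)+\kappa\,\gamma_1(\mathcal F_1,L^\infty)\big)\le Cw.$$
So $|P_Sf_S'-P_0f_S'|\le Cw$ outside a set of prior mass $1/4$.

Next let $g_S=|f_S''|$. Because $0\in\mathcal F_1$, we have
$$\|g_S\|_\infty\le\|f_S\|_\infty+\gamma_1(\mathcal F_1,L^\infty)\le Cnw.$$
The decomposition also gives $W\le Cnw$ and $P_0g_S\le Cw$. By Lemma 7.3, $P_Sg_S\le Cw$ outside a set of prior mass less than $1/2$.

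Some separated $S$ avoids both exceptional sets. For this $S$,
$$|P_Sf_S|\le|P_Sf_S'-P_0f_S'|+P_Sg_S+P_0g_S\le Cw.$$
This is a contradiction once $C_0\ge C$. So no prior satisfies (7.4), and Theorem 4.2 gives the upper bound.

**Lower bound.** Take the query space of §7.2 at a sample size $m\le162/\kappa^*$, and let $f_q=(q-P_0q)/\tau_q(P_0)$. Each $S$ has $\max_qP_Sf_q>1$ with probability at least $3/4$. Moreover, $P_0f_q^2\le m/u_q$ and $\|f_q\|_\infty\le2m/u_q$.

With $Lm$ observations, Bernstein's inequality bounds the probability that some sample mean exceeds $t$ in absolute value by
$$2\sum_qe^{-su_q},\qquad s=\frac{Lt^2}{2+4t/3}.$$
This is at most $2\xi^s$ when $s\ge1$. Integrating over $t$ gives $w_{Lm}\le C/\sqrt L$. For a large absolute constant $L$, we conclude that $n_{\rm unif}\le Lm\le Cn_{\rm or}$. ∎

### 7.5 Proof of Theorem 5.3

**(i)** Let $A_M$ be the support of $P_M$, so that $P_0(A_M)=2^{1-2r}$. Fix $n$ and draw $n$ null observations. With probability $1-o(1)$ as $r\to\infty$, the vectors $u_i$ are linearly independent, and so are the vectors $v_i$. Condition on such vectors.

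For any $k$ of the observations, the linear map $M\mapsto(Mu_i,M^\top v_i)_i$ has a kernel of dimension $(r-k)^2$. Its rank is therefore $2kr-k^2$. The corresponding null data are uniform on a space of dimension $k(2r-1)$ that contains the image. So these $k$ observations lie in a common $A_M$ with probability $2^{-k(k-1)}$.

Take $k=\lceil\log_2n\rceil+2$. A union bound shows that no $A_M$ contains $k$ observations, except with probability $1/n+o(1)$.

For $\mathcal F=\{\mathbb 1_{A_M}-P_0(A_M)\}$, it follows that $w_n(\mathcal F)\le C(\log 2n)/n+o(1)$. Meanwhile $\max_f|P_Mf|=1-o(1)$ for every $M$. A large constant $n$ therefore separates every alternative. For such $n$, the test that rejects when some $A_M$ contains half of the sample is $1/4$-robust.

**(ii)** For functions $U,V$ of $M$, write $D(U)$ and $D(V\mid U)$ for the relative entropy and conditional relative entropy between their laws under $\rho$ and $\pi$. The chain rule gives
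$$D(P_\rho\|P_0)=\mathbb E_uD(Mu)+\mathbb E_{u,v}D(M^\top v\mid Mu).$$

For a basis $u_1,\dots,u_r$, the vectors $Mu_i$ are independent under $\pi$. Superadditivity of relative entropy gives $\sum_iD(Mu_i)\le D(\rho\|\pi)$.

For a basis $v_1,\dots,v_r$, the vectors $M^\top v_i$ are also independent under $\pi$. They stay independent given $Mu$, because this conditioning imposes one separate linear constraint on each of them. Hence
$$\sum_iD(M^\top v_i\mid Mu)\le D(M\mid Mu)\le D(\rho\|\pi).$$

Averaging over uniformly random bases proves (5.1). Thus $\kappa^*\le2/r$, and Theorem 4.2 applies.

**(iii)** Suppose that $P_Mq$ lies above the Chernoff interval on a set of prior mass at least $e^{-u_q}$. Let $\rho$ be $\pi$ conditioned on this set. Then $P_\rho q$ also lies above the interval. But (5.1) gives $nD(P_\rho\|P_0)\le u_q$, which is a contradiction.

The same argument applies below the interval. So the oracle of §7.2 remains valid, and the risk is at least one. ∎

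### 7.6 Proof of Theorem 6.1

We prove a statement that will also be used in §7.7. Let $Q$ be a distribution such that the robust test outputs the label $\ell$ with probability at least $1/2$ under $Q^n$. Let $\pi$ be a prior on distributions with the other label, and define $\rho_i$ as in §7.3. We claim that
$$\frac1n\sum_i\mathbb E\,\mathrm{TV}(P_{\rho_i},Q)^2\ge\frac{\epsilon^2}{16}.\tag{7.8}$$

Given $X_{\le i}$, draw $X_i'$ using a maximal coupling of $P_{\rho_i}$ and $Q$. Given the past of both sequences, $X_i'$ has law $Q$. Hence $X'\sim Q^n$. The expected Hamming distance between $X$ and $X'$ is
$$H=\sum_i\mathbb E\,\mathrm{TV}(P_{\rho_i},Q).$$

Let the adversary replace $X$ by $X'$ whenever they differ in at most $\epsilon n$ places. The test then errs with probability at least $1/2-H/(\epsilon n)$. Robustness forces $H\ge\epsilon n/4$, and Jensen's inequality gives (7.8).

Now take $Q=P_0$. Since $\mathrm{TV}\le h$, equations (7.3) and (7.8) give $\epsilon^2/16\le\kappa(\pi)(1+nK)$ for every $\pi$. Theorem 4.2 completes the proof. ∎

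### 7.7 Proof of Theorem 6.2

We may assume $K\ge\epsilon^2$. For a large absolute constant $C_1$, set
$$u_0=\lceil C_1(n+\epsilon^{-2})K\rceil,\qquad\lambda=\frac{8u_0}{\epsilon^2},\qquad U=8\lambda K=64\Lambda u_0\le64u_0^2.$$

*Step 1: a list for each reference distribution.* For a distribution $Q$, let $\ell(Q)$ be a label that the robust test outputs with probability at least $1/2$ under $Q^n$. Let $\mathcal B(Q)$ consist of the distributions $P$ with the other label and with $D(P\|Q)\le K$. For $\{\pm1\}$-valued $q$, define
$$G_q(P)=\lambda(Pq-Qq)_+^2.$$

By Jensen's inequality, $\sup_q\mathbb E_\rho G_q\ge4\lambda\,\mathrm{TV}(P_\rho,Q)^2$. For any prior $\pi$ on $\mathcal B(Q)$, equations (7.3) and (7.8) give
$$\frac1n\sum_i\mathbb E\big[4\lambda\,\mathrm{TV}(P_{\rho_i},Q)^2-2D(\rho_i\|\pi)\big]\ge2u_0-2nK>u_0+4.$$
Some posterior therefore satisfies (7.1), and Lemma 7.2 supplies a random list for $Q$. If $\mathcal B(Q)$ is empty, we use the empty list.

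A pair $(q,u)$ covers $P$ exactly when $Pq-Qq\ge t_u$, where $t_u=\sqrt{u/\lambda}>\epsilon/3$.

*Step 2: the query space.* Build a tree with root $Q_0$, drawing an independent list at each node. Each pair $(q,u)$ in the list of $Q$ gives a child $Q'$ with $dQ'\propto e^{t_uq/2}\,dQ$. Delete every node at which the sum of the values $u$ along the path from the root exceeds $U$. The query space consists of the queries on the remaining edges.

The expected number of nodes is at most
$$e^U\sum_{j\ge0}e^{-ju_0/2}\le2e^U.$$
With probability at least $0.99$, there are at most $200e^U$ queries. Otherwise the algorithm makes no queries and outputs an arbitrary label.

Fix the true distribution $P$. The probability that some node has $P\in\mathcal B(Q)$ while its list fails to cover $P$ is at most
$$2e^U\exp(-e^{u_0/2})\le0.01.$$

The uniform charge is $O(U)$. So every tolerance is at most $\epsilon/24$ at a sample size
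$$N=O(U/\epsilon^2)=O\big(\Lambda^2(n+\epsilon^{-2})\big).$$
With the additional error of $\epsilon/24$, all responses are within $\epsilon/12<t_u/4$ of their means, with probability at least $1-2\xi$.

*Step 3: the algorithm.* Start at the root. At a node $Q$, move to any child whose pair satisfies $Z_q-Qq\ge3t_u/4$. If there is no such child, output $\ell(Q)$.

Assume the three favorable events from Step 2. Each move then has $Pq-Qq\ge t_u/2$. Hoeffding's lemma gives
$$D(P\|Q)-D(P\|Q')\ge\frac{t_u^2}4-\frac{t_u^2}8=\frac u{8\lambda}.\tag{7.9}$$
In particular, $D(P\|Q)\le K$ at every visited node.

Suppose that the algorithm stops with the wrong label. Then $P\in\mathcal B(Q)$, so some pair in the list of $Q$ covers $P$. This pair also satisfies (7.9). Since relative entropy is nonnegative, the path to its child has total $u$ at most $8\lambda K=U$, so the child was not deleted. Its response satisfies $Z_q-Qq\ge3t_u/4$, which contradicts stopping.

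Each error probability is therefore at most $0.02+2\xi$, and the risk is below $1/4$. Finally, replacing a fraction $\epsilon/48$ of the observations changes each sample mean by at most $\epsilon/24$. This proves the robustness claim. ∎
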